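\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Bg}{\mathbf{B}_g}
\newcommand{\Rg}{\mathbf{R}_g}
\newcommand{\ND}{\mathbf{N}_D}
\newcommand{\Ng}{\mathcal{N}_g}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\La}{\mathbf{\Lambda}}
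\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\svec}{svec}

\begin{document}
\title{A Short Proof That Policy-Space Newton Steps Are Policy Iteration
in Linear Zero-Sum Games: A Change-of-Anchor Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wu, Zhu, and Su on
continuous-time linear-quadratic zero-sum games: at a stabilizing policy,
the Newton step for the anchored policy game Riccati equation (PGRE) is
well defined and equals one step of simultaneous policy iteration (PI).
The proof rests on the observation that changing the anchor transforms the
PGRE residual by a constant linear map. The anchor can therefore be moved
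to the current policy, where the Jacobian is just the input weighting
matrix. Nonsingularity and both directions of the equivalence then follow
from one linearization. The anchor and the current policy need only be
nonresonant, meaning that neither closed-loop matrix shares an eigenvalue
with its negative. Under the same condition, the correspondence with the
symmetric Riccati solutions and, for exact data, the rank conditions for
policy recovery are also proved. The iteration invariance of the actor
rank is obtained without any Jacobian.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ISTURBANCE} attenuation for a linear system leads to a
zero-sum differential game whose saddle point is described by a game
algebraic Riccati equation (GARE) \cite{Basar}. A standard numerical tool
for such equations is policy iteration (PI), which alternates between a
Lyapunov equation and a gain update. It goes back to Kleinman
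\cite{Kleinman} for the linear quadratic regulator (LQR). Wu and Luo
\cite{WuLuo} studied the version for games in which both players are
updated at once, and Jiang and Jiang \cite{Jiang} showed how to run the LQR
iteration on one batch of trajectory data. All of these schemes compute a
value matrix, or critic, at every step.

More recent work removes the critic. Sassano \cite{Sassano} obtained
polynomial equations in the gains alone for LQR and $H_\infty$ control.
Possieri and Sassano \cite{Possieri} found a quadratic equation in the LQR
gain whose Newton iterates are those of Kleinman. Wu, Zhu, and Su anchored
such an equation at a stabilizing gain and combined it with a projection of
the data, first for LQR \cite{WZSlqr} and then for zero-sum games
\cite{WZS}. The central result for games, \cite[Theorem~2]{WZS}, states
that a Newton step for the anchored policy game Riccati equation (PGRE),
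taken at a stabilizing policy, is a simultaneous PI step.

The proof in \cite{WZS} keeps the anchor fixed and has four stages. The
derivative of the residual is computed. Its kernel is shown to be trivial
through an auxiliary Lyapunov equation, as in \cite{WZSlqr}. A second
auxiliary matrix is built from the Newton direction and shown, by a
cancellation, to solve the policy-evaluation equation. Finally, that
calculation is reversed for the converse. In both papers, the iteration
invariance of the data rank is in turn deduced from the Jacobian analysis.

This article replaces the four stages by moving the anchor. It is classical
that Newton's method is unaffected when the equation is multiplied by a
constant nonsingular matrix \cite{Deuflhard}. We show that a change of
anchor is such a multiplication. When the anchor is the current policy, the
Newton equation is literally the PI update. The contributions are the
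following.
\begin{itemize}
\item[1)] We derive a change-of-anchor formula by a single subtraction. Its
linearization gives all of \cite[Theorem~2]{WZS}, together with the
nonsingularity result \cite[Lemma~3]{WZS} on which that theorem depends.

\item[2)] The argument applies to all anchors and policies satisfying the
nonresonance condition \eqref{eq:nonres}, which is weaker than stability.
The open-loop and anchored solution correspondences
\cite[Theorem~1 and Proposition~1]{WZS} thus become one statement.

\item[3)] For exact data and nonresonant policies, we prove the
informativity results \cite[Theorem~3 and Corollary~3]{WZS} without using
the PGRE. The actor rank is expressed by a formula that contains no policy.
\end{itemize}
The equations and algorithms are those of \cite{WZS}; what is offered here
is the method of proof. Apart from elementary linear algebra and calculus,
the only fact used without proof is Sylvester's solvability criterion,
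stated in Section~\ref{sec:model}.

\emph{Notation:} $\mathbb S^n$ is the space of real symmetric $n\times n$
matrices, and $d_n=n(n+1)/2$ is its dimension. We write $\col$ for vertical
stacking, $\vc$ for column vectorization, and $\vech$ for the vector of
lower-triangular entries. The map $\svec$ is determined by
$\svec(\bP)^\top\vech(\bX)=\tr(\bP\bX)$ on $\mathbb S^n$. The derivative of
a map $\mathcal F$ at $\bX$, applied to $\bE$, is $D\mathcal F(\bX)[\bE]$.

\section{System Model and Simultaneous Policy Iteration}
\label{sec:model}

The game is played on the system
\begin{equation}
\dot x=\bA x+\mathbf B_1u+\mathbf B_2w,
\label{eq:sys}
\end{equation}
with $x\in\mathbb R^n$. The control $u\in\mathbb R^m$ minimizes, and the
disturbance $w\in\mathbb R^q$ maximizes, the integral of
$x^\top\bQ x+u^\top\mathbf Ru-\gamma^2w^\top w$ over $[0,\infty)$, where
$\bQ\in\mathbb S^n$, $\mathbf R=\mathbf R^\top>0$, and $\gamma>0$. As in
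\cite{WZS}, the feedback laws $u=-\mathbf Kx$ and $w=\mathbf Lx$ are
collected in the joint policy
$\Th=\col(\mathbf L,-\mathbf K)\in\mathbb R^{s\times n}$, $s=q+m$, and
\[
\Bg\triangleq\begin{bmatrix}\mathbf B_2&\mathbf B_1\end{bmatrix},\qquad
\Rg\triangleq\operatorname{diag}(-\gamma^2\mathbf I_q,\mathbf R).
\]
The proofs use only that $\bQ$ is symmetric and that $\Rg$ is symmetric and
nonsingular. The GARE is
\begin{equation}
\bA^\top\bP+\bP\bA+\bQ-\bP\Bg\Rg^{-1}\Bg^\top\bP=\zero.
\label{eq:gare}
\end{equation}

For $\bF\in\mathbb R^{s\times n}$, put $\bA_{\bF}\triangleq\bA+\Bg\bF$ and
$\mathcal L_{\bF}(\bP)\triangleq\bA_{\bF}^\top\bP+\bP\bA_{\bF}$. The set of
\emph{nonresonant} policies is
\begin{equation}
\Ng\triangleq\{\bF:\spec(\bA_{\bF})\cap\spec(-\bA_{\bF})=\varnothing\}.
\label{eq:nonres}
\end{equation}
It contains every stabilizing policy, that is, every $\bF$ for which
$\bA_{\bF}$ is Hurwitz. Sylvester's criterion \cite[Sec.~4.4]{Horn} says
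that, for square matrices $\bA_1$ and $\bA_2$, the map
$\bX\mapsto\bA_1\bX+\bX\bA_2$ is bijective if and only if $\bA_1$ and
$-\bA_2$ have no common eigenvalue. For $\bF\in\Ng$, both
$\mathcal L_{\bF}$ and $\bX\mapsto\bA_{\bF}\bX+\bX\bA_{\bF}^\top$ are
therefore bijective. Since $\mathcal L_{\bF}$ commutes with transposition,
its inverse preserves symmetry.

Given $\Th_i\in\Ng$, a simultaneous PI step \cite{WuLuo} determines
$\bP_{i+1}\in\mathbb S^n$ and $\Th_{i+1}$ uniquely from
\begin{subequations}
\label{eq:pi}
\begin{gather}
\mathcal L_{\Th_i}(\bP_{i+1})+\bQ+\Th_i^\top\Rg\Th_i=\zero,
\label{eq:eval}\\
\Th_{i+1}=-\Rg^{-1}\Bg^\top\bP_{i+1}.
\label{eq:improve}
\end{gather}
\end{subequations}

\section{Policy Game Riccati Equation and Change of Anchor}
\label{sec:pgre}

We recall the construction of \cite{WZS}, with the anchor displayed as a
parameter.

\begin{definition}
\label{def:pgre}
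For an \emph{anchor} $\bF\in\Ng$ and any $\Th\in\mathbb R^{s\times n}$, let
\begin{subequations}
\begin{align}
\bQ_{\bF}(\Th)&\triangleq\bQ+\bF^\top\Rg\bF-(\Th-\bF)^\top\Rg(\Th-\bF),
\label{eq:QF}\\
\bP_{\bF}(\Th)&\triangleq-\mathcal L_{\bF}^{-1}\bigl(\bQ_{\bF}(\Th)\bigr),\\
\Ps_{\bF}(\Th)&\triangleq\Rg\Th+\Bg^\top\bP_{\bF}(\Th).
\end{align}
\end{subequations}
The PGRE with anchor $\bF$ is $\Ps_{\bF}(\Th)=\zero$.
\end{definition}

All three maps are polynomial in $\Th$. A stabilizing $\bF$ gives the
anchored PGRE of \cite{WZS}. The choice $\bF=\zero$ gives the open-loop
PGRE, and $\zero\in\Ng$ is exactly \cite[Assumption~1]{WZS}.

The terms quadratic in $\bF$ cancel in \eqref{eq:QF}. Hence, for any
$\bP\in\mathbb S^n$ and any $\Th$, with $\bY=\Rg\Th+\Bg^\top\bP$,
\begin{equation}
\begin{aligned}
\mathcal L_{\bF}(\bP)+\bQ_{\bF}(\Th)
={}&\bA^\top\bP+\bP\bA+\bQ-\Th^\top\Rg\Th\\
&+\bF^\top\bY+\bY^\top\bF.
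\end{aligned}
\label{eq:key}
\end{equation}
This is a form of the usual completion of squares. It first gives the
solution correspondence.

\begin{theorem}
\label{thm:zeros}
For every $\bF\in\Ng$, the maps $\Th\mapsto\bP_{\bF}(\Th)$ and
$\bP\mapsto-\Rg^{-1}\Bg^\top\bP$ are mutually inverse bijections between
the zeros of $\Ps_{\bF}$ and the symmetric solutions of \eqref{eq:gare}. In
particular, the zeros do not depend on $\bF$.
\end{theorem}

\begin{proof}
Consider the pairs $(\bP,\Th)$ with $\bP\in\mathbb S^n$ and
$\Th=-\Rg^{-1}\Bg^\top\bP$, that is, with $\bY=\zero$. For these pairs, the
right side of \eqref{eq:key} vanishes exactly when $\bP$ solves
\eqref{eq:gare}, and the left side exactly when $\bP=\bP_{\bF}(\Th)$. Thus
the pairs $(\bP,-\Rg^{-1}\Bg^\top\bP)$ with $\bP$ a symmetric solution of
\eqref{eq:gare} are precisely the pairs $(\bP_{\bF}(\Th),\Th)$ with
$\Ps_{\bF}(\Th)=\zero$.
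\end{proof}

The next lemma compares two anchors at every policy, and not only at the
zeros.

\begin{lemma}[Change of anchor]
\label{lem:anchor}
For $\bF,\bG\in\Ng$, there are linear maps $\mathcal M$ and $\mathcal T$,
independent of $\Th$, such that for all $\Th\in\mathbb R^{s\times n}$,
\begin{subequations}
\label{eq:change}
\begin{align}
\bP_{\bG}(\Th)&=\bP_{\bF}(\Th)+\mathcal M\bigl(\Ps_{\bF}(\Th)\bigr),
\label{eq:changeP}\\
\Ps_{\bG}(\Th)&=\mathcal T\bigl(\Ps_{\bF}(\Th)\bigr).
\label{eq:changePsi}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Take $\bP=\bP_{\bF}(\Th)$. Then $\bY=\Ps_{\bF}(\Th)$, and the left side of
\eqref{eq:key} is zero. Subtracting \eqref{eq:key} from the same identity
for $\bG$ leaves
\begin{equation}
\mathcal L_{\bG}(\bP)+\bQ_{\bG}(\Th)=(\bG-\bF)^\top\bY+\bY^\top(\bG-\bF).
\label{eq:diff}
\end{equation}
Applying $\mathcal L_{\bG}^{-1}$ gives \eqref{eq:changeP} with
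\[
\mathcal M(\bY)\triangleq
-\mathcal L_{\bG}^{-1}\bigl((\bG-\bF)^\top\bY+\bY^\top(\bG-\bF)\bigr).
\]
Multiplying \eqref{eq:changeP} on the left by $\Bg^\top$ and adding
$\Rg\Th$ gives \eqref{eq:changePsi} with
$\mathcal T(\bY)\triangleq\bY+\Bg^\top\mathcal M(\bY)$.
\end{proof}

\begin{remark}
The diagonal case $\bG=\Th$ of \eqref{eq:diff} is
\cite[Corollary~1]{WZS}, which is not used there in the analysis of the
Newton step. The point of Lemma~\ref{lem:anchor} is to hold $\bG$ fixed
while $\Th$ varies, so that $\mathcal M$ and $\mathcal T$ are constant and
commute with differentiation.
\end{remark}

\section{Model-Based Critic-Free Policy Iteration}
\label{sec:newton}

The critic-free method of \cite{WZS} fixes an anchor $\bF$ and moves from
$\Th_i$ to $\Th_i+\bE$, where $\bE$ solves the Newton equation
\begin{equation}
\boldsymbol\rho(\bE)\triangleq
\Ps_{\bF}(\Th_i)+D\Ps_{\bF}(\Th_i)[\bE]=\zero.
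\label{eq:newton}
\end{equation}
We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Let $\bF,\Th_i\in\Ng$, and let $\bP_{i+1}$ be the unique solution of
\eqref{eq:eval}. Then:
\begin{itemize}
\item[1)] $D\Ps_{\bF}(\Th_i)$ is nonsingular.
\item[2)] A matrix $\bE$ solves \eqref{eq:newton} if and only if
$\Th_i+\bE=-\Rg^{-1}\Bg^\top\bP_{i+1}$.
\item[3)] For this $\bE$,
$\bP_{i+1}=\bP_{\bF}(\Th_i)+D\bP_{\bF}(\Th_i)[\bE]$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:anchor} with $\bG=\Th_i$ and $\Th=\Th_i+\bE$. By
Definition~\ref{def:pgre} and \eqref{eq:eval},
\[
\bP_{\bG}(\Th_i+\bE)=\bP_{i+1}+\mathcal L_{\bG}^{-1}(\bE^\top\Rg\bE),
\]
which has no term linear in $\bE$. Keeping the terms of degree at most one
in the polynomial identities \eqref{eq:change}, we obtain, for all $\bE$,
\begin{subequations}
\begin{gather}
\bP_{i+1}=\bP_{\bF}(\Th_i)+D\bP_{\bF}(\Th_i)[\bE]
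+\mathcal M\bigl(\boldsymbol\rho(\bE)\bigr),
\label{eq:linP}\\
\Rg(\Th_i+\bE)+\Bg^\top\bP_{i+1}
=\mathcal T\bigl(\boldsymbol\rho(\bE)\bigr).
\label{eq:linPsi}
\end{gather}
\end{subequations}
The linear part of \eqref{eq:linPsi} says that
$\mathcal T\circ D\Ps_{\bF}(\Th_i)$ is the invertible map
$\bE\mapsto\Rg\bE$. Both factors map $\mathbb R^{s\times n}$ linearly to
itself, so both are invertible. This gives 1). Since $\mathcal T$ is
invertible, \eqref{eq:linPsi} gives 2). Setting
$\boldsymbol\rho(\bE)=\zero$ in \eqref{eq:linP} gives 3).
\end{proof}

\begin{remark}
With $\mathbf\Delta=\Th_i-\bF$, the right side in 3) is
\[
\mathcal L_{\bF}^{-1}\bigl(\bE^\top\Rg\mathbf\Delta
+\mathbf\Delta^\top\Rg\bE-\bQ_{\bF}(\Th_i)\bigr),
\]
which is the auxiliary matrix $\widehat{\bP}_{i+1}$ of
\cite[Theorem~2]{WZS}. For stabilizing $\bF$ and $\Th_i$, parts 2) and 3)
are therefore that theorem, including its converse, and part 1) is
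\cite[Lemma~3]{WZS}. The proof never writes out $D\Ps_{\bF}(\Th_i)$, yet it
supplies the inverse of this map, namely
$\bY\mapsto\Rg^{-1}\mathcal T(\bY)$.
\end{remark}

\begin{corollary}
\label{cor:seq}
Start Newton's method for $\Ps_{\bF}$, $\bF\in\Ng$, and the iteration
\eqref{eq:pi} from the same $\Th_0$. As long as the iterates of
\eqref{eq:pi} lie in $\Ng$, the Newton iterates are well defined and equal
to them.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} and induction on $i$.
\end{proof}

Convergence results for simultaneous PI with nonresonant iterates thus
carry over. The convergence statement in \cite[Corollary~2]{WZS} is
imported from \cite{WuLuo} in this way, and we do not reprove the result of
\cite{WuLuo}.

\section{Data-Driven Critic-Free Policy Iteration}
\label{sec:data}

We next recall the regressions of \cite{WZS}. Let $x$ be an exact
trajectory of \eqref{eq:sys} under a locally integrable input
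$v=\col(w,u)$, and let $t_0<\cdots<t_N$. For $j=1,\ldots,N$ and
$\bF\in\mathbb R^{s\times n}$, set
\begin{align*}
\bX_j&\triangleq\int_{t_{j-1}}^{t_j}xx^\top dt,&
\bV_j&\triangleq\int_{t_{j-1}}^{t_j}vx^\top dt,\\
\bD_j&\triangleq xx^\top\Big|_{t_{j-1}}^{t_j},&
\bZ_{\bF,j}&\triangleq\bV_j-\bF\bX_j.
\end{align*}
Since $\dot x=\bA_{\bF}x+\Bg(v-\bF x)$, integrating the derivative of
$xx^\top$ gives the moment identity (cf.\ \cite[Eq.~(65)]{Giessler})
\begin{equation}
\bD_j=\bA_{\bF}\bX_j+\bX_j\bA_{\bF}^\top
+\Bg\bZ_{\bF,j}+\bZ_{\bF,j}^\top\Bg^\top.
\label{eq:moment}
\end{equation}

Let $\bC$, $\bZ^{\mathrm r}_{\bF}$, and $\bW$ be the matrices whose $j$th
rows are, respectively,
\[
\vech(\bD_j)^\top,\quad \vc(\bZ_{\bF,j})^\top,\quad
[\,\vech(\bX_j)^\top\ \ \vc(\bV_j)^\top].
\]
The endpoint matrix $\mathcal D_x$ of \cite{WZS} is $\bC^\top$. Let the
columns of $\ND$ be an orthonormal basis of $\ker(\bC^\top)$, so that
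\begin{equation}
\ker(\ND^\top)=\im(\bC),
\label{eq:ker}
\end{equation}
and put $\bZ_{\bF}\triangleq\ND^\top\bZ^{\mathrm r}_{\bF}$.

A policy $\Th=\col(\mathbf L,-\mathbf K)$ has coordinates
$\boldsymbol\eta=\col(\vc(\mathbf L),\vc(\mathbf K))$. Let $\mathbf U$ be
the nonsingular matrix with $\mathbf U\boldsymbol\eta=-2\vc(\Rg\Th)$, and
define
\[
\bH_i\triangleq\bZ^{\mathrm r}_{\Th_i}\mathbf U,\qquad
[\mathbf y_i^{\mathrm r}]_j\triangleq
\tr\bigl((\bQ+\Th_i^\top\Rg\Th_i)\bX_j\bigr).
\]
The joint actor--critic regression, with unknowns
$\boldsymbol\eta\in\mathbb R^{sn}$ and $\mathbf p\in\mathbb R^{d_n}$, is
\begin{equation}
\bH_i\boldsymbol\eta-\bC\mathbf p=\mathbf y_i^{\mathrm r}.
\label{eq:joint}
\end{equation}
With $\La_i\triangleq\ND^\top\bH_i=\bZ_{\Th_i}\mathbf U$, the actor-only
regression is
\begin{equation}
\La_i\boldsymbol\eta=\ND^\top\mathbf y_i^{\mathrm r}.
\label{eq:actor}
\end{equation}

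\section{Data Informativity Analysis}
\label{sec:info}

This section depends only on \eqref{eq:pi}, \eqref{eq:moment}, and
\eqref{eq:ker}. Write $\boldsymbol\eta_{i+1}$ for the coordinates of the
update $\Th_{i+1}$ in \eqref{eq:improve}.

\begin{theorem}
\label{thm:data}
For exact data and $\Th_i\in\Ng$, the following hold.
\begin{itemize}
\item[1)] A vector $\boldsymbol\eta$ solves \eqref{eq:actor} if and only if
it solves \eqref{eq:joint} for some $\mathbf p$.
\item[2)] The pair $(\boldsymbol\eta_{i+1},\svec(\bP_{i+1}))$ solves
\eqref{eq:joint}. The actor part of the solution is unique if and only if
$\rank(\La_i)=sn$. In that case, the critic part is unique if and only if
$\rank(\bC)=d_n$.
\item[3)] $\rank[\,\bC\ \ \bH_i\,]=\rank(\bC)+\rank(\La_i)$.
\item[4)] For every $\bF\in\Ng$,
\begin{equation}
\rank(\La_i)=\rank(\bZ_{\bF})=\rank(\bW)-\rank(\bC).
\label{eq:rank}
\end{equation}
\end{itemize}
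\end{theorem}

\begin{proof}
Part 1) is \eqref{eq:ker} applied to
$\bH_i\boldsymbol\eta-\mathbf y_i^{\mathrm r}$.

For 2), put $\bF=\Th_i$ in \eqref{eq:moment}, multiply by $\bP_{i+1}$, and
take traces. By \eqref{eq:pi},
\[
\tr(\bP_{i+1}\bD_j)=-[\mathbf y_i^{\mathrm r}]_j
-2\tr\bigl(\bZ_{\Th_i,j}^\top\Rg\Th_{i+1}\bigr),
\]
which is row $j$ of \eqref{eq:joint}. By 1), the actor solutions therefore
form the set $\boldsymbol\eta_{i+1}+\ker(\La_i)$. The critics compatible
with $\boldsymbol\eta_{i+1}$ form $\svec(\bP_{i+1})+\ker(\bC)$. Both
uniqueness criteria follow.

For any matrix $\bH$ with $N$ rows, the restriction of $\ND^\top$ to
$\im[\,\bC\ \ \bH\,]$ has kernel $\im(\bC)$ and image $\im(\ND^\top\bH)$.
By rank--nullity,
\begin{equation}
\rank[\,\bC\ \ \bH\,]=\rank(\bC)+\rank(\ND^\top\bH).
\label{eq:nullity}
\end{equation}
The choice $\bH=\bH_i$ gives 3).

For 4), fix $\alpha\in\mathbb R^N$ and let a bar denote the weighted sum,
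as in $\bar\bX=\sum_j\alpha_j\bX_j$. If $\bar\bZ_{\bF}=\zero$, then
\eqref{eq:moment} gives
$\bar\bD=\bA_{\bF}\bar\bX+\bar\bX\bA_{\bF}^\top$, which by nonresonance
vanishes exactly when $\bar\bX$ does. Since
$\bar\bZ_{\bF}=\bar\bV-\bF\bar\bX$,
\[
(\bar\bD,\bar\bZ_{\bF})=\zero\iff(\bar\bX,\bar\bZ_{\bF})=\zero
\iff(\bar\bX,\bar\bV)=\zero.
\]
Thus $[\,\bC\ \ \bZ^{\mathrm r}_{\bF}\,]$ and $\bW$ have the same left
kernel, and hence the same rank. Now \eqref{eq:nullity} with
$\bH=\bZ^{\mathrm r}_{\bF}$ gives the second equality in \eqref{eq:rank}
for every $\bF\in\Ng$, including $\Th_i$. The first follows from
$\La_i=\bZ_{\Th_i}\mathbf U$.
\end{proof}

In particular, suppose that $\rank(\bZ_{\bF})=sn$ for one anchor
$\bF\in\Ng$. Then, at every $\Th_i\in\Ng$, the only solution of
\eqref{eq:actor} is the PI update, which by Theorem~\ref{thm:main} is also
the Newton update.

\begin{remark}
Parts 1)--3) contain \cite[Theorem~3]{WZS}. They rest on \eqref{eq:ker}, as
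they do there, with rank--nullity in place of an orthogonal block
reduction. The substantive change is in part 4), which contains
\cite[Corollary~3]{WZS}. That result and its LQR counterpart
\cite[Theorem~3]{WZSlqr} were proved by factoring a data residual through
the anchored residual, differentiating, and invoking nonsingularity of the
Jacobian. The comparison of left kernels needs none of these steps. It is a
dual form of the Lyapunov uniqueness argument behind
\cite[Lemma~6]{Jiang}, which treats LQR data with $\rank(\bW)=d_n+sn$.
\end{remark}

\section{Illustrative Example}

The change of anchor can be followed by hand in a game with one state. Take
$\bA=-1$, $\mathbf B_1=\mathbf B_2=\bQ=\mathbf R=1$, and $\gamma^2=2$, so
that $\Rg=\operatorname{diag}(-2,1)$. Write
$\Th=\col(\theta_1,\theta_2)$. For the anchor $\bF=\zero$ and the current
policy $\bG=\Th_i=\col(0,-1)$,
\[
\bP_{\bF}(\Th)=\frac{1+2\theta_1^2-\theta_2^2}{2},\quad
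\bP_{\bG}(\Th)=\frac{2+2\theta_1^2-(\theta_2+1)^2}{4}.
\]
Here $\mathcal M(\col(y_1,y_2))=-y_2/2$, and the factorization in the proof
of Theorem~\ref{thm:main} reads
\[
\underbrace{\begin{bmatrix}1&-1/2\\0&1/2\end{bmatrix}}_{\mathcal T}
\underbrace{\begin{bmatrix}-2&1\\0&2\end{bmatrix}}_{D\Ps_{\bF}(\Th_i)}
=\begin{bmatrix}-2&0\\0&1\end{bmatrix}=\Rg.
\]
Since $\Ps_{\bF}(\Th_i)=\col(0,-1)$, the Newton direction is
$\bE=\col(1/4,1/2)$, and the new policy is $\col(1/4,-1/2)$. The PI step
\eqref{eq:pi} gives $\bP_{i+1}=1/2$ and the same policy.

\section{Conclusion}
The PGREs attached to different nonresonant anchors are a single equation,
up to constant invertible linear maps. Placing the anchor at a nonresonant
current policy turns the Newton equation into the PI update, which proves
well-posedness and equivalence together. For exact data, the actor rank at
every nonresonant policy equals $\rank(\bW)-\rank(\bC)$, and so it cannot
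change along such iterates.

\begin{thebibliography}{11}
\bibitem{Basar}
T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related
Minimax Design Problems: A Dynamic Game Approach}, 2nd~ed. Boston, MA:
Birkh\"auser, 2008.

\bibitem{Kleinman}
D.~L. Kleinman, ``On an iterative technique for Riccati equation
computations,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~1,
pp.~114--115, 1968.

\bibitem{WuLuo}
H.-N. Wu and B.~Luo, ``Simultaneous policy update algorithms for learning
the solution of linear continuous-time $H_\infty$ state feedback control,''
\emph{Inf. Sci.}, vol.~222, pp.~472--485, 2013.

\bibitem{Jiang}
Y.~Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for
continuous-time linear systems with completely unknown dynamics,''
\emph{Automatica}, vol.~48, no.~10, pp.~2699--2704, 2012.

\bibitem{Sassano}
M.~Sassano, ``Policy algebraic equation for the LQR and the $H_\infty$
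control problems,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~370--375,
2024.

\bibitem{Possieri}
C.~Possieri and M.~Sassano, ``Solving the linear quadratic regulator
problem in the policy space: The policy algebraic Riccati equation,''
\emph{Automatica}, vol.~185, Art.~no.~112738, 2026.

\bibitem{WZSlqr}
J.~Wu, Y.~Zhu, and H.~Su, ``Data-driven critic-free policy iteration for
continuous-time linear quadratic regulation,'' arXiv:2607.08204, 2026.

\bibitem{WZS}
J.~Wu, Y.~Zhu, and H.~Su, ``Critic-free policy iteration for
continuous-time zero-sum games: A policy-space Riccati approach,''
arXiv:2609.11564, 2026.

\bibitem{Deuflhard}
P.~Deuflhard, \emph{Newton Methods for Nonlinear Problems: Affine
Invariance and Adaptive Algorithms}. Berlin: Springer, 2004.

\bibitem{Horn}
R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge:
Cambridge Univ. Press, 1991.

\bibitem{Giessler}
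A.~Gie{\ss}ler, F.~Th\"ommes, and S.~Hohmann, ``Data-driven continuous-time
LQR: Linking reinforcement learning and behavioral system theory,''
arXiv:2604.27922, 2026.
\end{thebibliography}
\end{document}
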